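# A FIRST-ORDER PROOF OF THE REGRET BOUND FOR RMSPROP AND ADAMNC ON DEEP INTERPOLATING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a recent regret bound for RMSProp and AdamNC on deep fully-connected networks with self-bounded losses. The bound assumes that average loss $\varepsilon$ is attainable within distance $g(\varepsilon)$ of the initialization. At the prescribed width, every loss varies by only a constant factor on a ball containing both the initialization and the interpolating weights. It therefore suffices to keep the iterates in this ball, which we do by adding up the step lengths. The proof uses no convexity, no Hessian estimate and no Bregman regret inequality. It reduces the required width from order $L^{3.5}g^4+1$ to order $g^2+1$, where $L$ is the depth, and it removes $g$ and $L$ from the regret bound. Smooth losses and the scalar algorithms are also covered. The argument further shows that the hypotheses of the original theorem are very restrictive.

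## 1 INTRODUCTION

RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) rescale each step by a moving average of squared gradients. In online learning, their performance on losses $F_1,\dots,F_T$ over a set $\mathcal X$ is measured by the regret

$$\mathrm{Reg}(T)=\sum_{t=1}^T F_t(\boldsymbol w_t)-\inf_{\boldsymbol w\in\mathcal X}\sum_{t=1}^T F_t(\boldsymbol w).$$

Their effective step sizes are not monotone. This obstructs the usual telescoping argument even for convex losses (Reddi et al., 2018).

The manuscript *Regret Analysis of RMSProp and AdamNC for Training Deep Interpolating Neural Networks*, cited here as [RA], treats the non-convex losses of a deep network. Its main result is Theorem 1, stated with explicit constants as Theorem 5. It gives regret $\mathcal O(L^2g^3+1)$ at width of order $L^{3.5}g^4+1$. The proof bounds the Hessian of the network and deduces approximate convexity along segments. It then establishes a regret inequality for Bregman proximal gradient with momentum, estimates three error terms, and finishes by induction. We know of no other proof.

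**Our contributions.** We replace that argument with two facts.

1. Near the initialization, the network is $\mathcal O(1/m)$-Lipschitz in its weights, where $m$ is the width. Since a self-bounded loss has a Lipschitz logarithm, every nearby point has loss at most $3/2$ times that of the interpolating weights.
2. The distance travelled by the algorithm is at most a multiple of the sum of the gradient norms. By the first fact, this sum is too small for the iterates to escape.

The second-moment average enters only through its non-negativity, so non-monotone step sizes cause no difficulty. We recover the theorem of [RA] with its explicit constants and a stronger conclusion. Its statement needs one qualification, about projecting the initialization, without which it is false (Remark 1). The only result we quote without proof is a standard tail bound for Gaussian matrices.

**Related works.** Section A discusses earlier work and the origin of each ingredient.

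**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $\boldsymbol A\succ0$, we put $\|\boldsymbol z\|_{\boldsymbol A}^2=\langle\boldsymbol z,\boldsymbol A\boldsymbol z\rangle$ and let $\Pi_{\mathcal X}^{\boldsymbol A}$ be the projection onto $\mathcal X$ in this norm. The Euclidean projection is $\Pi_{\mathcal X}$.

## 2 PRELIMINARY

We use the model of [RA]. With $\sigma$ applied entrywise,

$$\boldsymbol\varphi^{(0)}=\boldsymbol x\in\mathbb R^d,\qquad \boldsymbol\varphi^{(i)}=\frac{\sigma(\boldsymbol W^{(i)}\boldsymbol\varphi^{(i-1)})}{\sqrt m}\in\mathbb R^m\quad(i\in[L]),\qquad \Phi(\boldsymbol w,\boldsymbol x)=\frac{\boldsymbol a^\top\boldsymbol\varphi^{(L)}}{\sqrt m}.\tag{1}$$

The vector $\boldsymbol w\in\mathbb R^{d'}$ lists the entries of $\boldsymbol W^{(1)},\dots,\boldsymbol W^{(L)}$, and $\boldsymbol a$ is not trained. Round $t$ has loss $F_t(\boldsymbol w)=f(y_t\Phi(\boldsymbol w,\boldsymbol x_t))$, where $f:\mathbb R\to[0,\infty)$ is differentiable. Since $f\ge0$, we have $\mathrm{Reg}(T)\le\sum_tF_t(\boldsymbol w_t)$.

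**Assumption 1.** *The samples satisfy $\|\boldsymbol x_t\|\le R$ and $y_t\in\{\pm1\}$. The activation is differentiable with $|\sigma'|\le l$.*

**Assumption 2** (self-bounded). *$|f'|\le\alpha_f f$ on $\mathbb R$, where $\alpha_f>0$.*

**Assumption 3** (smooth). *$f$ is twice differentiable and $|f''|\le L_f$ on $\mathbb R$, where $L_f>0$.*

Each theorem uses only one of Assumptions 2 and 3. The logistic and exponential losses satisfy Assumption 2 with $\alpha_f=1$.

**Assumption 4** (interpolation). *At each accuracy $\varepsilon$ under consideration, some $\boldsymbol w^{(\varepsilon)}$ satisfies $\sum_{t=1}^TF_t(\boldsymbol w^{(\varepsilon)})\le T\varepsilon$ and $\|\boldsymbol w^{(\varepsilon)}-\boldsymbol w_1\|\le g(\varepsilon)$.*

**Assumption 5** (initialization). *$\|\boldsymbol a\|\le5$, $\|\boldsymbol W_1^{(1)}\|\le5\sqrt m$, and $\|\boldsymbol W_1^{(i)}\|\le5$ for $2\le i\le L$.*

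The Gaussian initialization of [RA] draws $(\boldsymbol w_0,\boldsymbol a)$ with independent centered entries, of variance $2/d$ in the first layer and $2/m$ elsewhere. Lemma 2 shows that this draw obeys the bounds of Assumption 5 with high probability.

## 3 REGRET BOUNDS FOR RMSPROP AND ADAMNC

Let $\mathcal X$ be closed and convex. Fix $\boldsymbol w_1\in\mathcal X$, constants $C_0,\eta,\epsilon>0$, and $\beta_1\in[0,1)$. Starting from $\boldsymbol m_0=\boldsymbol 0$, consider

$$\boldsymbol g_t=\nabla F_t(\boldsymbol w_t),\qquad \boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad \boldsymbol w_{t+1}=\Pi_{\mathcal X}^{\boldsymbol\Lambda_t}\big(\boldsymbol w_t-C_0\boldsymbol\Lambda_t^{-1}\boldsymbol m_t\big),\tag{2}$$

where the $\boldsymbol\Lambda_t$ are any symmetric matrices with $\boldsymbol\Lambda_t\succeq(\epsilon/\eta)\mathbf I$.

AdamNC is the choice $\boldsymbol\Lambda_t=\eta^{-1}\mathrm{Diag}(\epsilon+\sqrt{\boldsymbol v_t})$, where $\boldsymbol v_0=\boldsymbol0$, $\beta_2\in[0,1)$, and $\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol g_t^2$ entrywise. RMSProp is its case $\beta_1=0$. The scalar versions replace each entry of $\boldsymbol g_t^2$ by $\|\boldsymbol g_t\|^2$.

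### 3.1 REGRET BOUNDS FOR THE TWO LOSS CLASSES

Throughout, let $B=(1+5l)R+2|\sigma(0)|$.

**Theorem 1** (Self-bounded losses). *Let Assumptions 1, 2 and 5 hold. Suppose that $\boldsymbol u\in\mathbb R^{d'}$ and $D>0$ satisfy*

$$\|\boldsymbol u-\boldsymbol w_1\|\le D,\qquad \frac{C_0\eta}{\epsilon}\sum_{t=1}^TF_t(\boldsymbol u)\le D^2,\tag{3}$$

*and that*

$$m\ge\max\{4l^2(D+5)^2,\ 40\alpha_f lBD\}.\tag{4}$$

*Then the iterates (2) satisfy $\|\boldsymbol w_t-\boldsymbol w_1\|\le D/2$ and $F_t(\boldsymbol w_t)\le\frac32F_t(\boldsymbol u)$ for every $t\in[T]$.*

*In particular, if Assumption 4 holds and (4) holds for some $D\ge\max\{g(\epsilon/T),\sqrt{C_0\eta}\}$, then*

$$\mathrm{Reg}(T)\le\sum_{t=1}^TF_t(\boldsymbol w_t)\le\frac{3\epsilon}{2}.$$

**Theorem 2** (Smooth losses). *Let Assumptions 1, 3, 4 and 5 hold. Fix $\epsilon_0>0$ and $D\ge\max\{g(\epsilon_0/T),\sqrt{2C_0\eta\epsilon_0/\epsilon}\}$. If (4) holds with $\alpha_f$ replaced by $\sqrt{L_fT/(2\epsilon_0)}$, then*

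$$\mathrm{Reg}(T)\le\sum_{t=1}^TF_t(\boldsymbol w_t)\le2\epsilon_0.$$

Both theorems allow any fixed learning rate and apply to the scalar algorithms. They therefore also give the orders stated in Theorem 4 of [RA].

### 3.2 RECOVERING THE ORIGINAL BOUND

The explicit form of the main theorem of [RA] uses the constants

$$\begin{gathered}D=\tfrac32+g(\epsilon/T),\qquad r=4D+12\sqrt2,\qquad R_1=R+2|\sigma(0)|,\\ R_2=R_1lr\sqrt L,\qquad R_3=2R_1\big(\tilde lR_1r(1+2lr)+2l^2r\big)\sqrt L.\end{gathered}\tag{5}$$

There $\tilde l$ is a bound on $|\sigma''|$. Here it can be any non-negative number.

**Corollary 1** (Theorems 1 and 5 of [RA]). *Let Assumptions 1, 2, 4 and 5 hold. With the constants (5), suppose that $C_0\eta\le1$ and*

$$m\ge\max\left\{4l^2r^2,\ \frac{16D^2\alpha_fR_2\sqrt{1-\beta_2}}{C_0\eta(1-\sqrt{\beta_2})},\ \frac{9\alpha_fD^2R_3}{2}\right\}.\tag{6}$$

*Then RMSProp and AdamNC satisfy*

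$$\mathrm{Reg}(T)\le\sum_{t=1}^TF_t(\boldsymbol w_t)\le\frac{3\epsilon}2\le\frac{9\epsilon}{4}+\frac{g^2(\epsilon/T)\,\epsilon}{C_0\eta}.$$

*For the Gaussian initialization with $m\ge d$, Assumption 5 holds with probability at least $1-(L+1)e^{-m/2}\ge1-2Le^{-m/2}$.*

The rightmost bound and the last probability are those of [RA]. The conditions $C_0\eta\le1$, $m\ge d$ and (6) are all among its hypotheses. We do not need its other conditions on the width and learning rate, convexity of $f$, or $\beta_1\le\beta_2$.

**Remark 1** (Projected initialization). In [RA] the starting point is $\boldsymbol w_1=\Pi_{\mathcal X}(\boldsymbol w_0)$, but the initial norm bounds are proved for $\boldsymbol w_0$ and then used for $\boldsymbol w_1$. They transfer whenever the projection does not increase the layer norms. Examples are $\mathcal X=\mathbb R^{d'}$, any $\mathcal X$ containing $\boldsymbol w_0$, and any Euclidean ball centered at the origin. The last sentence of Corollary 1 is meant in this sense.

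For unrestricted $\mathcal X$, the statement with projected initialization is false (Section D). Our deterministic statements hold for every closed convex $\mathcal X$. Moreover, Assumption 5 is weaker than the initial bounds used in [RA], so every case established there is covered.

## 4 TECHNICAL LEMMAS

The following lemmas are proved in Section C.

**Properties of the model.** Put $\mathcal B=\{\boldsymbol w:\|\boldsymbol w-\boldsymbol w_1\|\le D\}$ and $G=10lB/m$.

**Lemma 1.** *Let Assumptions 1 and 5 hold, and let $\sqrt m\ge2l(D+5)$. For $\boldsymbol w,\tilde{\boldsymbol w}\in\mathcal B$ and $\|\boldsymbol x\|\le R$,*

$$|\Phi(\boldsymbol w,\boldsymbol x)|\le\frac{5B}{\sqrt m},\qquad |\Phi(\boldsymbol w,\boldsymbol x)-\Phi(\tilde{\boldsymbol w},\boldsymbol x)|\le G\|\boldsymbol w-\tilde{\boldsymbol w}\|.$$

*Consequently, $\|\nabla_{\boldsymbol w}\Phi(\boldsymbol w,\boldsymbol x)\|\le G$ in the interior of $\mathcal B$.*

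**Lemma 2.** *If $m\ge d$, the Gaussian draw $(\boldsymbol w_0,\boldsymbol a)$ obeys the bounds of Assumption 5 with probability at least $1-(L+1)e^{-m/2}$.*

**Properties of the update.** The next lemma is all we use about the algorithm.

**Lemma 3.** *For every $t$, the iterates (2) satisfy*

$$\|\boldsymbol w_{t+1}-\boldsymbol w_1\|\le\frac{C_0\eta}{\epsilon}\sum_{s=1}^t\|\boldsymbol g_s\|.$$

## 5 PROOF OF THEOREM 1

**Comparing losses.** By Assumption 2, $e^{-\alpha_fz}f(z)$ is non-increasing and $e^{\alpha_fz}f(z)$ is non-decreasing. Hence

$$f(z)\le e^{\alpha_f|z-z'|}f(z')\qquad\text{for all }z,z'\in\mathbb R.\tag{7}$$

By (4), Lemma 1 applies and $\alpha_fGD\le1/4$. Let $\|\boldsymbol w-\boldsymbol w_1\|\le D/2$. Then $\|\boldsymbol w-\boldsymbol u\|\le3D/2$, so Lemma 1 and (7) give, for every $t$,

$$F_t(\boldsymbol w)\le e^{3/8}F_t(\boldsymbol u)\le\frac32F_t(\boldsymbol u),\qquad \|\nabla F_t(\boldsymbol w)\|\le\alpha_fG\,F_t(\boldsymbol w)\le\frac{F_t(\boldsymbol u)}{2D}.\tag{8}$$

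**Induction.** We show that $\|\boldsymbol w_k-\boldsymbol w_1\|\le D/2$ for all $k\in[T]$. This is clear for $k=1$. If it holds for all $k\le t$, then Lemma 3, (8) and (3) give

$$\|\boldsymbol w_{t+1}-\boldsymbol w_1\|\le\frac{C_0\eta}{\epsilon}\sum_{s=1}^t\frac{F_s(\boldsymbol u)}{2D}\le\frac D2.$$

Thus (8) applies to every iterate, which proves the first assertion. For the second, take $\boldsymbol u=\boldsymbol w^{(\epsilon/T)}$. Its total loss is at most $\epsilon$, so (3) holds, and we sum over $t$. $\square$

**Proof of Corollary 1.** The constant $D$ in (5) is at least $\max\{g(\epsilon/T),\sqrt{C_0\eta}\}$, so we only need to check (4). Its first part follows from $r\ge D+5$. For the second, note that

$$r\ge22,\qquad R_2\ge22\,lR_1,\qquad R_3\ge88\,l^2R_1,\qquad B\le(1+5l)R_1.\tag{9}$$

We also have $D\ge1\ge C_0\eta$ and $\sqrt{1-\beta_2}\ge1-\sqrt{\beta_2}$. So (6) gives $m\ge352\,\alpha_flR_1D$ and $m\ge396\,\alpha_fl^2R_1D$. Therefore

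$$40\alpha_flBD\le40\alpha_flR_1D+200\alpha_fl^2R_1D\le\Big(\frac{40}{352}+\frac{200}{396}\Big)m<m.$$

The probability statement is Lemma 2. $\square$

## 6 CONSEQUENCES OF THE HYPOTHESES

The width condition of [RA] forces $\alpha_f(R_2/m)D^2\le1/16$, where $R_2/m$ is its bound on the network gradient. Smallness of this kind is what allows losses to be compared directly. It also limits the meaning of the theorem.

**Proposition 1.** *Under the hypotheses of the first part of Theorem 1, the following hold.*

*(a) $F_t(\boldsymbol w_1)\le\frac32F_t(\boldsymbol u)$ for all $t$.*

*(b) $\sum_{t=1}^TF_t(\boldsymbol u)\ge Tf(0)\exp(-5\alpha_fB/\sqrt m)$.*

*(c) If a unit vector $\boldsymbol w^*$ satisfies $y_t\langle\nabla_{\boldsymbol w}\Phi(\boldsymbol w_1,\boldsymbol x_t),\boldsymbol w^*\rangle\ge\gamma$, then $\gamma\le10lB/m$.*

*Proof.* Part (a) is (8) at $\boldsymbol w_1$. For (b), apply (7) with $z=0$ and $z'=y_t\Phi(\boldsymbol u,\boldsymbol x_t)$, and bound $|z'|$ by Lemma 1. Part (c) follows from the gradient bound in Lemma 1. $\square$

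These conclusions apply to the theorem of [RA], since its hypotheses imply ours whenever Assumption 5 holds. By (a), a learner that never updates obeys the same regret bound. By (b), if $f(0)>0$, the hypotheses can hold only when $T\le\epsilon\, e^{5\alpha_fB/\sqrt m}/f(0)$. For fixed $\epsilon$, the theorem should therefore not be read as a statement about $T\to\infty$. By (c), this model has no positive neural tangent kernel (NTK) margin independent of the width.

The cause is that the factors $m^{-1/2}$ in (1) are combined with weights whose variance is already $2/m$.

## 7 CONCLUSION

The main regret bound of [RA] follows from a Lipschitz estimate for the network and a bound on the length of the optimization path. The same proof covers every preconditioner bounded below by $(\epsilon/\eta)\mathbf I$, and it bounds the loss in each round separately.

**Limitations.** Like the theorem it reproves, our result concerns a regime in which training changes each loss by at most a constant factor. It does not give a polylogarithmic regret bound under the usual NTK scaling, where the network gradient has order one. We also do not treat the second architecture in Section 3.2 of [RA].

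## REFERENCES

[RA] Anonymous. Regret analysis of RMSProp and AdamNC for training deep interpolating neural networks. Manuscript.

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

B. Fang and D. Klabjan. Convergence analyses of online ADAM algorithm in convex setting and two-layer ReLU neural network. arXiv:1905.09356, 2019.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

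S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

H. Taheri and C. Thrampoulidis. Fast convergence in learning two-layer neural networks with separable data. *AAAI*, 2023. arXiv:2305.13471.

H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. *JMLR*, 2024. arXiv:2302.09235.

H. Taheri, C. Thrampoulidis, and A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. *ICLR*, 2025. arXiv:2410.10024.

T. Tieleman and G. Hinton. Lecture 6.5: RMSProp. *Neural Networks for Machine Learning*, Coursera, 2012.

S. Vaswani, Y. Sun, and R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. *ICML*, 2026. arXiv:2605.30648.

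## A RELATED WORKS

### A.1 ADAPTIVE GRADIENT METHODS

The closest work is [RA]. We take from it the setting, the observation that the gradient of (1) has order $1/m$, and the plan of confining the iterates by induction using $\boldsymbol\Lambda_t\succeq(\epsilon/\eta)\mathbf I$. Its treatment of momentum builds on Alacaoglu et al. (2020). The projection estimate in our Lemma 3 is standard in that literature. Fang & Klabjan (2019) study online Adam-type methods for convex losses and two-layer ReLU networks.

Vaswani et al. (2026) analyze deterministic RMSProp and Adam under curvature and gradient-domination conditions. They use a multiplicative Lipschitz bound for the objective plus a constant. The shift in our proof of Theorem 2 is the same kind of device.

### A.2 OPTIMIZATION OF NEURAL NETWORKS

Taheri & Thrampoulidis (2024) use the interpolation assumption together with self-bounded weak convexity to analyze gradient descent. Taheri et al. (2025) extend that approach to deep networks with unit-variance initialization. Section 6 does not apply to their scaling.

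Log-Lipschitzness of a network loss appears in Taheri & Thrampoulidis (2023). There it compares points along one step of normalized gradient descent, within a second-order analysis. We apply it directly between an iterate and the comparator, which is what removes the second-order analysis.

Keeping iterates near the initialization by summing step lengths is a familiar technique (Oymak & Soltanolkotabi, 2019; Ji & Telgarsky, 2020). Lemma 1 is a layerwise perturbation bound of the type used by Neyshabur et al. (2018).

## B DETAILED RESULTS FOR SMOOTH LOSSES

### B.1 PROOF OF THEOREM 2

Non-negativity and Taylor's theorem give

$$0\le f\big(z-f'(z)/L_f\big)\le f(z)-\frac{f'(z)^2}{2L_f}.$$

With $c=\epsilon_0/T$, the AM–GM inequality then yields

$$|f'|\le\sqrt{2L_ff}\le\sqrt{\frac{L_f}{2c}}\,(f+c).$$

So $f+c$ is self-bounded with constant $\alpha=\sqrt{L_fT/(2\epsilon_0)}$, and it generates the same iterates as $f$. Its total value at $\boldsymbol u=\boldsymbol w^{(\epsilon_0/T)}$ is at most $2\epsilon_0$, so (3) holds for this loss. Theorem 1 gives $\sum_tF_t(\boldsymbol w_t)+\epsilon_0\le3\epsilon_0$. $\square$

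### B.2 COMPARISON OF CONSTANTS

Theorem 6 of [RA], the explicit form of its Theorem 2, takes $C_0\eta=\tilde C_0/\sqrt T$ with $\tilde C_0\le1$, and $\epsilon=\epsilon_0/\sqrt T$. Its radius $D$ satisfies

$$D^2\ge\max\{9/4,\ g^2(\epsilon_0/T),\ 32L_f/\epsilon_0,\ 5/\epsilon_0\}.$$

With $r,R_2,R_3$ formed from this $D$ as in (5), it assumes in particular

$$m\ge\max\{4l^2r^2,\ D^2R_2T,\ D^2R_3\sqrt{L_fT}\}.$$

This $D$ is admissible in Theorem 2, because $2C_0\eta\epsilon_0/\epsilon=2\tilde C_0\le D^2$. Moreover, $\alpha\le D\sqrt T/8$ and $\alpha\le D\sqrt{L_fT}/3$. The inequalities (9) still hold, so

$$40\alpha lBD\le5lR_1D^2\sqrt T+67l^2R_1D^2\sqrt{L_fT}\le\Big(\frac5{22}+\frac{67}{88}\Big)m<m.$$

Theorem 2 therefore applies. Its bound $2\epsilon_0$ is smaller than the bound $\epsilon_0D^2/\tilde C_0$ of [RA].

## C PROOF OF RESULTS IN SECTION 4

*Proof of Lemma 1.* For $\boldsymbol w\in\mathcal B$, put $c_i=l\|\boldsymbol W^{(i)}\|/\sqrt m$. Each layer is within $D$ of its initial value, so $c_1\le5l+\frac12$ and $c_i\le\frac12$ for $i\ge2$. Since $\sigma$ is $l$-Lipschitz,

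$$\|\boldsymbol\varphi^{(i)}\|\le|\sigma(0)|+c_i\|\boldsymbol\varphi^{(i-1)}\|.$$

Starting from $\|\boldsymbol\varphi^{(0)}\|\le R$, this gives $\|\boldsymbol\varphi^{(1)}\|\le B$. As $|\sigma(0)|+B/2\le B$, we get $\|\boldsymbol\varphi^{(i)}\|\le B$ for all $0\le i\le L$. The same holds for the layer outputs $\tilde{\boldsymbol\varphi}^{(i)}$ at $\tilde{\boldsymbol w}$.

Let $\delta_i=\|\boldsymbol\varphi^{(i)}-\tilde{\boldsymbol\varphi}^{(i)}\|$. Adding and subtracting $\boldsymbol W^{(i)}\tilde{\boldsymbol\varphi}^{(i-1)}$ in the difference of the pre-activations gives

$$\delta_i\le c_i\delta_{i-1}+\frac{lB}{\sqrt m}\|\boldsymbol w-\tilde{\boldsymbol w}\|.$$

Since $\delta_0=0$ and $c_i\le\frac12$ for $i\ge2$, it follows that $\delta_L\le2lB\|\boldsymbol w-\tilde{\boldsymbol w}\|/\sqrt m$. Multiplying the bounds on $\|\boldsymbol\varphi^{(L)}\|$ and $\delta_L$ by $\|\boldsymbol a\|/\sqrt m\le5/\sqrt m$ proves both claims. $\square$

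*Proof of Lemma 2.* A $p\times q$ matrix $\boldsymbol Z$ with independent standard Gaussian entries satisfies

$$\Pr\big(\|\boldsymbol Z\|>\sqrt p+\sqrt q+\tau\big)\le e^{-\tau^2/2}\qquad(\tau>0)$$

(Davidson & Szarek, 2001, Theorem II.13). For $p=m\ge q$ and $\tau=\sqrt m$, this gives $\|\boldsymbol Z\|\le3\sqrt m$ outside an event of probability at most $e^{-m/2}$. The first layer is such a matrix times $\sqrt{2/d}\le\sqrt2$. The other layers and $\boldsymbol a$ are such matrices times $\sqrt{2/m}$. Since $3\sqrt2<5$, a union bound finishes the proof. $\square$

*Proof of Lemma 3.* Let $\boldsymbol\Delta_s=\boldsymbol w_{s+1}-\boldsymbol w_s$. The optimality condition for the projection in (2), tested at $\boldsymbol w_s\in\mathcal X$, reads $\langle\boldsymbol\Lambda_s\boldsymbol\Delta_s+C_0\boldsymbol m_s,\boldsymbol\Delta_s\rangle\le0$. Thus

$$\frac\epsilon\eta\|\boldsymbol\Delta_s\|^2\le\|\boldsymbol\Delta_s\|_{\boldsymbol\Lambda_s}^2\le C_0\|\boldsymbol m_s\|\,\|\boldsymbol\Delta_s\|,$$

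and so $\|\boldsymbol\Delta_s\|\le(C_0\eta/\epsilon)\|\boldsymbol m_s\|$. Sum over $s$ and use

$$\sum_{s=1}^t\|\boldsymbol m_s\|\le\sum_{j=1}^t\|\boldsymbol g_j\|\,(1-\beta_1)\sum_{s=j}^t\beta_1^{s-j}\le\sum_{j=1}^t\|\boldsymbol g_j\|.\qquad\square$$

## D THE PROJECTED INITIALIZATION

We show that the qualification in Remark 1 cannot be dropped. Take $d=T=\epsilon=1$, $L=2$, $x_1=y_1=1$, $\sigma(z)=z$ and $f(z)=e^{-z}$. For $K>0$, consider the closed convex set

$$\mathcal X_K=\{(\boldsymbol W^{(1)},\boldsymbol W^{(2)})=(s\boldsymbol e_1,\ k\boldsymbol e_1\boldsymbol e_1^\top):\ |s|\le1,\ k\ge K\}.$$

On this set, $\Phi=a_1sk/m^{3/2}$. The projected Gaussian draw has $k_1\ge K$. Its coordinate $s_1$ is a clipped centered Gaussian, which is independent of $a_1$ and does not depend on $K$.

For $0<\varepsilon\le1$, the point with $s=\mathrm{sign}(a_1)$ and $k=k_1+m^{3/2}\log(1/\varepsilon)/|a_1|$ has loss at most $\varepsilon$. So, almost surely, $\inf_{\mathcal X_K}F_1=0$ and Assumption 4 holds with

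$$g(\varepsilon)=2+\frac{m^{3/2}\log(1/\varepsilon)}{|a_1|},\qquad g(\epsilon/T)=2.$$

The admissible learning rates, the admissible widths and the claimed regret bound in [RA] are therefore independent of $K$. Fix an admissible learning rate and width with $2(L+1)e^{-m/2}<1/2$. On the event $a_1s_1<0$, which has probability $1/2$,

$$\mathrm{Reg}(1)=F_1(\boldsymbol w_1)\ge\exp\big(|a_1s_1|K/m^{3/2}\big)\longrightarrow\infty\qquad\text{as }K\to\infty.$$

For large $K$, the claimed bound thus fails with probability greater than $2(L+1)e^{-m/2}$.
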